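\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{Int}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\journal{ }

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the convergence rates of the data-driven
$r$-convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The support of a density on $\R^d$ can be estimated by the $r$-convex hull of
a sample. Rodr\'iguez-Casal and Saavedra-Nieves choose $r$ by a maximal
spacing test. They show that the chosen value is consistent and that the
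resulting estimator converges at the rate $(\log n/n)^{2/(d+1)}$. Their proof
combines an extreme value limit law, empirical process theory, structural
results on rolling balls and an earlier rate theorem for fixed $r$. We give a
short proof that needs none of these. One union bound controls both the test
and the hull, and the only probabilistic result quoted is Bernstein's
inequality. The proof also bounds the probability of failure, so the rates
hold almost surely when the significance levels are summable.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Ecologists summarize the range of a species by its extent of occurrence, which
is often computed as the convex hull of the recorded sites. For plants that
live on two islands, this hull includes the sea between them. Examples of this
kind led Rodr\'iguez-Casal and Saavedra-Nieves (2019, 2022) to treat the
question as one of support estimation: a compact set $S\subset\R^d$ is to be
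recovered from an i.i.d.\ sample $\X=\{X_1,\dots,X_n\}$ whose density has
support $S$.

A flexible estimator is the $r$-convex hull $C_r(\X)$, the set that remains
after removing every open ball of radius $r$ free of observations. For smooth
$S$ and a sufficiently small fixed $r$, Rodr\'iguez-Casal (2007) obtained the
rate $(\log n/n)^{2/(d+1)}$, known for the convex hull of a sample from a
smooth convex set (D\"umbgen and Walther, 1996). Arias-Castro et al.\ (2019)
give a bound without the logarithm for the expected distance in measure.
For uniform data, Rodr\'iguez-Casal and Saavedra-Nieves (2016) selected $r$ by
enlarging the hull until it contains a significantly large empty ball. Their
2019 paper, called RS below and cited by its arXiv numbering, extends the
method to Lipschitz densities. Its main result is that the selector is
consistent and that the data-driven hull keeps the above rate
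(RS, Theorems 3.3 and 4.1).

The proof in RS, which is the only one we know, has four main inputs. The first
is the Gumbel limit for the maximal spacing, due to Janson (1987) and extended
to non-uniform densities by Aaron et al.\ (2017). The second is the uniform
bound of Gin\'e and Guillou (2002) for kernel estimators. The third is a chain
of results on rolling balls from Walther (1997) and Rodr\'iguez-Casal and
Saavedra-Nieves (2016). The fourth is Theorem 3 of Rodr\'iguez-Casal (2007),
which supplies the rate itself.

Our aim is to prove the result without these inputs. The limit law looks hard
to avoid. The significance level $\alpha_n$ may tend to zero arbitrarily
slowly, so $n$ times the maximal spacing must be bounded by
$\log n+(d-1)\log\log n+O_P(1)$, with both coefficients exact. However, a union
bound already has this precision. The critical balls have radius of order
$(\log n/n)^{1/d}$. Shrinking one by a fraction $1/\log n$ of its radius changes
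the probability that it is empty by only a bounded factor. A net of that mesh
has $O(n(\log n)^{d-1})$ points, and this is precisely the factor that the
critical value of the test cancels. The same union bound gives the rate of the
hull. Moreover, the kernel estimator enters the test only through its $n$
values at the observations, so no uniform theory is required. Finally, radii
that are too large are excluded by a compactness argument.

Several of the devices used here are known. Union bounds over nets are standard
in coverage problems (Reznikov and Saff, 2016; Penrose, 2023) and in the study
of $C_r(\X)$ (Walther, 1997; Rodr\'iguez-Casal, 2007), where the exponent
$2/(d+1)$ comes, as it does below, from the volume of a thin cap. Closest to our
spacing bound is Lemma 2 in the arXiv version of Aaron et al.\ (2017), which
uses the mesh $n^{-1/d}$ to bound the maximal spacing up to a constant factor.
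The Lipschitz function $q$ in Lemma \ref{net} is the pseudo-distance of Chazal
et al.\ (2011), and the volume comparison in Lemma \ref{sandwich} is a case of
an inequality of Kneser (1951). From RS we keep the outline: bound the selector
on both sides, then use the monotonicity of the hull.

Section \ref{tools} contains the definitions and hypotheses. The theorems on
the selector and on the support estimator are stated in Sections \ref{selection}
and \ref{rates}, and their scope is discussed in Section \ref{conclusions}. They
are proved in Section \ref{proofs}, with the help of two deterministic lemmas
proved in Section \ref{aux}.

\section{Mathematical tools}\label{tools}

We write $B_t(x)$ and $B_t[x]$ for the open and closed balls, $\mu$ for Lebesgue
measure, $w_d$ for the volume of the unit ball of $\R^d$ (with $w_0=1$) and
$P_X$ for the law of $X_1$. For a compact set $A$, let
$A^{+t}=\{x:\dist(x,A)\le t\}$.

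\subsection{About the shape of $S$ and the parameter $r_0$}

\begin{definition}
For $\gamma>0$, the $\gamma$-convex hull $C_\gamma(A)$ is the complement of the
union of all open balls of radius $\gamma$ that miss $A$. The parameter to be
estimated is
\[
r_0=\sup\{\gamma>0: C_\gamma(S)=S\}.
\]
\end{definition}

The set $C_\gamma(A)$ is closed and contains $A$. It increases with $A$, and also
with $\gamma$, because an open ball is a union of open balls of any smaller
radius. Since $\X\subset S$ almost surely,
\begin{equation}\label{inside}
C_\gamma(\X)\subset S\qquad\text{for all }\gamma<r_0 .
\end{equation}
We assume the two-sided rolling condition.
\begin{itemize}
\item[($R$)] $S$ is compact and nonempty, and there is $\lambda>0$ such that each
$a\in\partial S$ lies on the boundary of two open balls of radius $\lambda$, one
contained in $S$ and the other in $S^c$.
\end{itemize}
RS allow the two radii to differ. This describes the same sets, since either
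radius can be decreased.

\subsection{About the density and its kernel estimator}

Let $f_n(x)=(nh_n^d)^{-1}\sum_{j}K((x-X_j)/h_n)$. Following Aaron et al.\ (2017)
and RS, the density $f$ is estimated at $x$ by the value of $f_n$ at a nearest
observation:
\[
\hat f_n(x)=\max\{f_n(X_i): \|x-X_i\|=\dist(x,\X)\}.
\]
RS multiply this by the indicator of the hull. We omit that factor because the
test only evaluates $\hat f_n$ inside the hull. The hypotheses are the following.
\begin{itemize}
\item[($F$)] $f$ vanishes outside $S$. On $S$ it is Lipschitz with constant $k_f$
and satisfies $f\ge f_0>0$.
\item[($K$)] $K$ is a bounded probability density, $\int\|u\|K(u)\,du<\infty$, and
$K$ is bounded away from zero on some ball $B_{r_K}[0]$ with $r_K>0$.
\item[($H$)] $h_n=O(1/\log n)$ and $nh_n^d/(\log n)^3\to\infty$.
\end{itemize}
Condition ($F$) is that of RS. Condition ($K$) is weaker than theirs, which also
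requires $K$ to be a function of bounded variation composed with a polynomial.

\begin{remark}\label{bandwidth}
RS write the bandwidth condition as $h_n=O(n^{-\zeta})$ with $0<\zeta<1/d$. A
lower bound is implicit there, since the proof of their Lemma 9.1 needs
\[
\log n\,\sqrt{|\log h_n|/(nh_n^d)}\to0 .
\]
These two requirements imply ($H$). In particular, ($H$) holds whenever $h_n$ is
of exact order $n^{-\zeta}$. Some lower bound is indispensable: we show at the
end of Section \ref{proofs} that the conclusion of Theorem \ref{main} is false
for $h_n=n^{-2/d}$.
\end{remark}

\subsection{About the estimated maximal spacing}

For $\gamma>0$, the statistic of RS is the largest estimated mass of an empty
ball in the hull,
\[
\hat V_{n,\gamma}=\sup\{w_d\,t^d\hat f_n(x): B_t[x]\subset C_\gamma(\X)\setminus\X\},
\]
with $\sup\emptyset=0$. It is nondecreasing in $\gamma$. The radius $\gamma$ is
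accepted at level $\alpha$ if $\hat V_{n,\gamma}\le c_{n,\alpha}$, where
\[
n\,c_{n,\alpha}=-\log(-\log(1-\alpha))+\log n+(d-1)\log\log n+\log\beta .
\]
RS take for $\beta$ a constant from Janson (1987). Here it can be any positive
number.

\section{Selection and consistency of the smoothing parameter}\label{selection}

Let the levels $\alpha_n\in(0,1)$ satisfy
\begin{itemize}
\item[($A$)] $\alpha_n\to0$ and $\log(\alpha_n)/n\to0$.
\end{itemize}
Write $c_n=c_{n,\alpha_n}$. By ($A$), $c_n\to0$ and $c_n\ge\log n/n$ for large $n$.
The selector is
\[
\hat r_0=\sup\{\gamma>0:\hat V_{n,\gamma}\le c_n\}.
\]

\begin{theorem}\label{selector}
Let $S$ be nonconvex and assume ($R$), ($F$), ($K$), ($H$) and ($A$). Then
$0<r_0<\infty$ and, for each fixed $\gamma>r_0$,
\[
r_0\le\hat r_0\le\gamma\qquad\text{with probability }1-O(\alpha_n+n^{-2}).
\]
In particular, $\hat r_0\to r_0$ in probability.
\end{theorem}

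\section{Convergence rates of the resulting support estimator}\label{rates}

Errors are measured by the Hausdorff distance
$d_H(A,A')=\inf\{t\ge0: A\subset (A')^{+t},\ A'\subset A^{+t}\}$, applied to the
sets and to their boundaries, and by the distance in measure
$d_\mu(A,A')=\mu(A\triangle A')$. The set $C_\gamma(S)$ can jump as $\gamma$
passes $r_0$, as it does for an annulus, so RS multiply the selector by a factor
smaller than one.

\begin{theorem}\label{main}
Under the hypotheses of Theorem \ref{selector}, fix $\nu\in(0,1)$ and let
$r_n=\nu\hat r_0$ and $S_n=C_{r_n}(\X)$. There is a constant $D$ such that, with
probability $1-O(\alpha_n+n^{-2})$,
\[
\max\{d_H(S,S_n),\ d_H(\partial S,\partial S_n),\ d_\mu(S,S_n)\}
\le D\left(\frac{\log n}{n}\right)^{2/(d+1)} .
\]
In particular, the three errors are $O_P((\log n/n)^{2/(d+1)})$.
\end{theorem}

\begin{remark}
If $\sum_n\alpha_n<\infty$, the Borel--Cantelli lemma shows that, almost surely,
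$\hat r_0\to r_0$ and the above bound holds for all large $n$.
\end{remark}

\section{Conclusions and open problems}\label{conclusions}

Theorems \ref{selector} and \ref{main} contain Theorems 3.3 and 4.1 of RS, with
the bandwidth condition read as in Remark \ref{bandwidth}. The estimator, the
critical value, the admissible levels and the three error criteria are unchanged.

The proof uses the upper tail of the maximal spacing only up to a constant
factor. For this reason it does not give the separate statement that the test
has asymptotic level at most $\alpha$ for fixed $\alpha$ (RS, Theorem 3.1(a)).
That statement depends on the value of $\beta$, and the estimation theorems do
not need it. We also obtain no rate for $\hat r_0-r_0$. This would require a
lower bound, as $\gamma\downarrow r_0$, for the radius $\rho$ in the proof of
Proposition \ref{upper}.

\section{Proofs}\label{proofs}

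Throughout, $n$ is large. The letters $c$ and $C$ denote positive constants that
may change from line to line. They depend only on the objects fixed in the
theorems. By Lemma \ref{rolling}(iii), $0<r_0<\infty$. After decreasing
$\lambda$, we may therefore assume that $\lambda\le\nu r_0$.

The following union bound is used for both theorems.

\begin{lemma}\label{net}
Let $p,\eta\in(0,1)$. Outside an event of probability at most
$C\eta^{-d}e^{-np}$, for all $x\in\R^d$ and $0\le t\le\lambda$,
\begin{equation}\label{hit}
P_X(B_t[x])\ge p\quad\Longrightarrow\quad\dist(x,\X)\le t+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $q(x)=\min\{t\ge0:P_X(B_t[x])\ge p\}$. This function is $1$-Lipschitz because
$B_t[x]\subset B_{t+\|x-y\|}[y]$, and $\dist(\cdot,\X)$ is $1$-Lipschitz too. For
fixed $y$, the event $\dist(y,\X)>q(y)$ has probability at most
$(1-p)^n\le e^{-np}$. Exclude these events for all $y$ in an $(\eta/2)$-net of
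$S^{+\lambda}$ with at most $C\eta^{-d}$ points. Then $\dist(x,\X)\le q(x)+\eta$
on all of $S^{+\lambda}$. The premise of (\ref{hit}) implies $x\in S^{+\lambda}$
and $q(x)\le t$.
\end{proof}

Let $\G$ be the good event of this lemma for
\[
p=p_n=(d+2)\frac{\log n}{n},\qquad \eta=\frac1n .
\]
It has probability $1-O(n^{-2})$. By Lemma \ref{rolling}(ii), a ball of radius
$1/(2\log n)$ centered in $S$ has mass at least $c(\log n)^{-d}\ge p_n$. Hence,
on $\G$,
\begin{equation}\label{dense}
\dist(x,\X)\le1/\log n\qquad\text{for all }x\in S .
\end{equation}

\medskip
\noindent\emph{Proof of Theorem \ref{selector}.}
We first bound $\hat f_n$, and then bound $\hat r_0$ from each side.

\begin{lemma}\label{kernel}
There are constants $\kappa,L>0$ such that, with probability $1-O(n^{-2})$,
\begin{equation}\label{fhat}
\hat f_n\ge\kappa\ \text{ on }\R^d
\qquad\text{and}\qquad
\hat f_n\le f+L/\log n\ \text{ on }S .
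\end{equation}
\end{lemma}

\begin{proof}
For $x\in S$, let $m(x)=\mathbb{E}f_n(x)=\int K(u)f(x-h_nu)\,du$. The inequality
$f(y)\le f(x)+k_f\|x-y\|$ holds for every $y\in\R^d$, so
$m(x)\le f(x)+Ch_n\le f(x)+C/\log n$. Also
$m(x)\ge c\,h_n^{-d}P_X(B_{r_Kh_n}[x])\ge c$ by Lemma \ref{rolling}(ii).

Bernstein's inequality states that a sum of independent $[0,b]$-valued variables
with total variance $\sigma^2$ deviates from its mean by more than $s$ with
probability at most $2\exp(-s^2/(2\sigma^2+2bs/3))$. Given $X_i$, the variable
$f_n(X_i)-K(0)/(nh_n^d)$ is such a sum, with $b=\sup K/(nh_n^d)$. Its mean is
$(1-1/n)m(X_i)\le C$, and so $\sigma^2\le Cb$. For $s=1/\log n$ the bound is at
most $2\exp(-c\,nh_n^d/(\log n)^2)$, which is $O(n^{-3})$ by ($H$). Summing over
$i$, and noting that $b=o(1/\log n)$, we get
\[
\max_i|f_n(X_i)-m(X_i)|\le2/\log n
\]
with probability $1-O(n^{-2})$. Finally, $\hat f_n(x)=f_n(X_i)$ for an
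observation $X_i$ nearest to $x$. If $x\in S$, then (\ref{dense}) gives
$f(X_i)\le f(x)+k_f/\log n$ on $\G$.
\end{proof}

\begin{proposition}\label{lower}
With probability $1-O(\alpha_n+n^{-2})$, $\hat r_0\ge r_0$.
\end{proposition}

\begin{proof}
Put
\[
v=\min\left\{c_n,\frac{4\log n}{n}\right\},\qquad
\eta=\frac1{\log n}\left(\frac{\log n}{n}\right)^{1/d},
\]
and for $x\in S$ define $t=t(x)$ by $w_d\,t^d\,(f(x)+L/\log n)=v$. Uniformly in
$x$, the radius $t$ is of exact order $(\log n/n)^{1/d}$, so both $t$ and $\eta/t$
are $O(1/\log n)$. Whenever $B_t[x]\subset S$,
\begin{align*}
P_X(B_{t-\eta}[x])&\ge w_d(t-\eta)^d(f(x)-k_ft)
=v\left(1-\frac\eta t\right)^d\frac{f(x)-k_ft}{f(x)+L/\log n}\\
&\ge v\left(1-\frac{C}{\log n}\right)\ge v-\frac{4C}{n}.
\end{align*}
Apply Lemma \ref{net} with this $\eta$ and with $p$ equal to the last expression.
It shows that every ball $B_{t(x)}[x]$ contained in $S$ meets $\X$, outside an
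event of probability at most
\begin{align*}
C\eta^{-d}e^{-nv}&=Cn(\log n)^{d-1}e^{-nv}\\
&=C\max\left\{\frac{-\log(1-\alpha_n)}{\beta},\frac{(\log n)^{d-1}}{n^3}\right\}
=O(\alpha_n+n^{-2}).
\end{align*}
Outside that event, any ball $B_s[x]\subset S\setminus\X$ has $s<t(x)$. If
(\ref{fhat}) also holds, then $w_d\,s^d\hat f_n(x)\le v\le c_n$. By
(\ref{inside}), every $\gamma<r_0$ is accepted.
\end{proof}

\begin{proposition}\label{upper}
For fixed $\gamma>r_0$, with probability $1-O(n^{-2})$, $\hat r_0\le\gamma$.
\end{proposition}

\begin{proof}
Choose $s\in(r_0,\gamma)$ and $x\in C_s(S)\setminus S$. We claim that
\[
M=\max_{z\in B_\gamma[x]}\dist(z,S)<\gamma .
\]
Otherwise $x$ belongs to a closed ball $B_\gamma[z]$ whose interior misses $S$.
Contract this ball towards $x$ by the factor $s/\gamma$. The image is a closed
ball of radius $s$ that contains $x$ and lies in $B_\gamma(z)\cup\{x\}$. It is
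therefore disjoint from $S$, and by compactness so is a slightly larger
concentric open ball. By monotonicity of the hull, this contradicts
$x\in C_s(S)$.

Fix $0<\rho<\min\{\gamma-M,\dist(x,S)\}$, and suppose that (\ref{dense}) and
(\ref{fhat}) hold. If $B_\gamma(z)$ meets $B_\rho[x]$, then $z$ is within $\rho$
of $B_\gamma[x]$, so
\[
\dist(z,\X)\le M+\rho+1/\log n<\gamma .
\]
Thus no empty open ball of radius $\gamma$ meets $B_\rho[x]$. As $B_\rho[x]$
misses $S$, it lies in $C_\gamma(\X)\setminus\X$. It follows that
$\hat V_{n,\gamma}\ge w_d\rho^d\kappa>c_n$, so $\gamma$ and all larger radii are
rejected.
\end{proof}

Together, the two propositions prove Theorem \ref{selector}.\qed

\bigskip
\noindent\emph{Proof of Theorem \ref{main}.}
Apply Theorem \ref{selector} with some $\gamma\in(r_0,r_0/\nu)$. With probability
$1-O(\alpha_n+n^{-2})$ we have $\lambda\le r_n<r_0$, and hence
\begin{equation}\label{between}
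C_\lambda(\X)\subset S_n\subset S .
\end{equation}
Let $T=\{y:B_\lambda[y]\subset S\}$ and define $\delta>0$ by
\[
\frac{2w_{d-1}}{d}\,\delta\,(\lambda\delta)^{(d-1)/2}=\frac{p_n}{f_0}.
\]
Then $\delta$ is a constant multiple of $(\log n/n)^{2/(d+1)}$, and
$1/n<\delta<\lambda/4$. We claim that, on $\G$,
\begin{equation}\label{core}
T^{+(\lambda-4\delta)}\subset C_\lambda(\X).
\end{equation}

We must show that any ball $B_\lambda(z)$ meeting the left side contains an
observation. There is $y\in T$ with $\|y-z\|\le2(\lambda-2\delta)$. Put the origin
at the midpoint of $y$ and $z$, and take a unit vector $e$ with $y,z\in\R e$. Both
$B_{\lambda-\delta}[y]$ and $B_{\lambda-\delta}[z]$ contain the points
$\pm\delta e$. Both also contain the disc $e^\perp\cap B_{\sqrt{\lambda\delta}}[0]$,
because $(\lambda-2\delta)^2+\lambda\delta\le(\lambda-\delta)^2$. By convexity
they contain the double cone spanned by these points and this disc, whose volume
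is $p_n/f_0$. The first ball lies in $S$, so $P_X(B_{\lambda-\delta}[z])\ge p_n$.
On $\G$ this gives $\dist(z,\X)\le\lambda-\delta+1/n<\lambda$, which proves
(\ref{core}).

By (\ref{between}) and (\ref{core}), Lemma \ref{sandwich} applies to $E=S_n$ with
$\varepsilon=4\delta$. It gives all three bounds.\qed

\bigskip
\noindent\emph{Proof of the last claim in Remark \ref{bandwidth}.}
Let $h_n=n^{-2/d}$, so that $\hat f_n\ge nK(0)$. Fix $y\in T$ and put
$B=B_{\lambda/2}[y]$. This ball contains $n+1$ disjoint closed balls of volume at
least $c/n$, and one of them is empty. Hence any $\gamma$ with
$B\subset C_\gamma(\X)$ has $\hat V_{n,\gamma}\ge cK(0)>c_n$ and is rejected.

Now work on $\G$. Neither (\ref{dense}) nor (\ref{core}) involves $h_n$. By
(\ref{core}), $\hat r_0\le\lambda$. Also $\hat r_0>0$, since $C_\gamma(\X)=\X$ for
small $\gamma$. So $r_n<\hat r_0$ is accepted, and $B\not\subset S_n$. But $B$
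meets $\X\subset S_n$ by (\ref{dense}). Therefore $B$ meets $\partial S_n$, and
$d_H(\partial S,\partial S_n)\ge\lambda/2$.\qed

\section{Auxiliary results}\label{aux}

The two lemmas below are deterministic and do not use Section \ref{proofs}. In
both, $S$ satisfies ($R$) with radius $\lambda$, and $T$ is the compact set
$\{y:B_\lambda[y]\subset S\}$. The first lemma collects known facts (see Walther,
1997), which we prove directly.

\begin{lemma}\label{rolling}
\leavevmode
\begin{itemize}
\item[(i)] $\dist(x,T)\le\max\{\lambda-\dist(x,\partial S),0\}$ for all $x\in S$.
In particular, $S=T^{+\lambda}$.
\item[(ii)] $\mu(B_t[x]\cap S)\ge w_d(t/2)^d$ for all $x\in S$ and
$0<t\le\lambda$.
\item[(iii)] $r_0\ge\lambda$. If $S$ is nonconvex, then $r_0<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $S$ and $S^c$ the two sides. Let $x\in\R^d$ and $s=\dist(x,\partial S)$. We
claim that $x$ is within $\max\{\lambda-s,0\}$ of the center of an open ball of
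radius $\lambda$ lying on the side of $x$. For $s=0$ this is ($R$), and for
$s\ge\lambda$ we take $B_\lambda(x)$. Otherwise, let $a\in\partial S$ be nearest
to $x$. Both $B_s(x)$ and the rolling ball at $a$ on the side of $x$ are disjoint
from the opposite rolling ball, and all three have $a$ on their boundary. So the
first two are externally tangent to the third at $a$. Their centers then lie on
one ray from $a$, at distances $s$ and $\lambda$, and the claim follows.

For $x\in S$ the claim gives (i). For $x\notin S$ we have $s>0$, so it gives
$x\notin C_\lambda(S)$. Hence $r_0\ge\lambda$. For (ii), take a ball
$B_\lambda[y]\subset S$ containing $x$ and contract it towards $x$ until its
radius is $t/2$.

Finally, suppose that $r_0=\infty$ and let $x\notin S$. For each integer $k\ge1$
there is $z_k$ with $\|x-z_k\|<k\le\dist(z_k,S)$. Then $\|z_k-x\|\to\infty$ and
$2\langle y-x,z_k-x\rangle\le\|y-x\|^2$ for all $y\in S$. A limit point $u$ of the
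unit vectors $(z_k-x)/\|z_k-x\|$ satisfies $\langle y-x,u\rangle\le0$ for all
$y\in S$. So $x$ is not interior to the convex hull $H(S)$, and we have shown that
$\interior H(S)\subset S$. By (i), $H(S)$ has interior points, so it is the closure
of its interior. Thus $S=H(S)$.
\end{proof}

\begin{lemma}\label{sandwich}
Let $0<\varepsilon<\lambda$, and let $E$ be a closed set with
$T^{+(\lambda-\varepsilon)}\subset E\subset S$. Then
\[
d_H(S,E)\le\varepsilon,\qquad d_H(\partial S,\partial E)\le\varepsilon,\qquad
d_\mu(S,E)\le 2d\,\mu(S)\,\varepsilon/\lambda .
\]
\end{lemma}

\begin{proof}
The first bound follows from $S=T^{+\lambda}$.

A point $a\in\partial S$ is not interior to $E$. A point of $E$ nearest to $a$
therefore lies in $\partial E$, and it is within $\varepsilon$ of $a$. Conversely,
the open set $\{x\in S:\dist(x,\partial S)>\varepsilon\}$ lies in $E$ by Lemma
\ref{rolling}(i), so it misses $\partial E$. As $\partial E\subset S$, the second
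bound follows.

For the third, choose a finite set $N\subset T$ with $T\subset N^{+\varepsilon}$.
Then $N^{+(\lambda-\varepsilon)}\subset E$ and
$S\subset N^{+(\lambda+\varepsilon)}$. If $W_y$ is the Voronoi cell of $y\in N$,
then $\mu(N^{+s})=\sum_{y\in N}\mu(W_y\cap B_s[y])$ for every $s>0$. Since $W_y$ is
convex, the contraction towards $y$ by the factor
$\theta=(\lambda-\varepsilon)/(\lambda+\varepsilon)$ maps
$W_y\cap B_{\lambda+\varepsilon}[y]$ into $W_y\cap B_{\lambda-\varepsilon}[y]$.
Summing over $y$ gives $\mu(E)\ge\theta^d\mu(S)$, and
$1-\theta^d\le d(1-\theta)\le2d\varepsilon/\lambda$.
\end{proof}

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Aaron, C., Cholaquidis, A., Fraiman, R. (2017). A generalization of the
maximal-spacings in several dimensions and a convexity test. \emph{Extremes} 20.
arXiv:1411.2482.

Arias-Castro, E., Pateiro-L\'opez, B., Rodr\'iguez-Casal, A. (2019). Minimax
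estimation of the volume of a set under the rolling ball condition.
\emph{J. Amer. Statist. Assoc.} 114. arXiv:1605.01333.

Chazal, F., Cohen-Steiner, D., M\'erigot, Q. (2011). Geometric inference for
probability measures. \emph{Found. Comput. Math.} 11, 733--751.

D\"umbgen, L., Walther, G. (1996). Rates of convergence for random approximations
of convex sets. \emph{Adv. Appl. Probab.} 28, 384--393.

Gin\'e, E., Guillou, A. (2002). Rates of strong uniform consistency for
multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.} 38, 907--921.

Janson, S. (1987). Maximal spacings in several dimensions. \emph{Ann. Probab.} 15,
274--280.

Kneser, M. (1951). \"Uber den Rand von Parallelk\"orpern. \emph{Math. Nachr.} 5,
241--251.

Penrose, M.~D. (2023). Random Euclidean coverage from within. \emph{Probab. Theory
Related Fields} 185. arXiv:2101.06306.

Reznikov, A., Saff, E.~B. (2016). The covering radius of randomly distributed
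points on a manifold. \emph{Int. Math. Res. Not.} arXiv:1504.03029.

Rodr\'iguez-Casal, A. (2007). Set estimation under convexity type assumptions.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43, 763--774.

Rodr\'iguez-Casal, A., Saavedra-Nieves, P. (2016). A fully data-driven method for
estimating the shape of a point cloud. \emph{ESAIM Probab. Stat.} 20.
arXiv:1404.7397.

Rodr\'iguez-Casal, A., Saavedra-Nieves, P. (2019). Extent of occurrence
reconstruction using a new data-driven support estimator. arXiv:1907.08627.

Rodr\'iguez-Casal, A., Saavedra-Nieves, P. (2022). Spatial distribution of invasive
species: an extent of occurrence approach. \emph{TEST} 31.
doi:10.1007/s11749-021-00783-x.

Walther, G. (1997). Granulometric smoothing. \emph{Ann. Statist.} 25, 2273--2299.

\endgroup

\end{document}
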